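\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{Stronger Lower Bounds on the Communication Complexity of\\
Perfectly Secure Three-Party Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data, Prabhakaran and Prabhakaran proved general lower bounds on the entropy of
each link in a three-party protocol where Alice and Bob hold inputs and Charlie
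obtains a possibly randomized function of them. We strengthen their main theorem
on all three links. We consider perfect security against one passive party,
input distributions of full support, and arbitrary interaction with finite
expected communication.

The improvement can be by an unbounded factor, even for one-bit inputs and
outputs. Suppose Charlie is to obtain the XOR of two bits, flipped with
probability $1/m$ for an integer $m\ge3$. The earlier bounds give at most $3$
bits per link. We prove that every link needs $1+\log m$ bits, and that this is
attainable on any one chosen link.

We also settle two of their open problems about the Alice--Bob link. Its optimal
entropy is $n\log3$ for $n$ copies of the integer sum of two bits, and $\log6$
for one copy of AND. Their lower bounds were $1.5n$ and $1.826$. For $n$ copies
of AND we raise the lower bound from $1.826n$ to $2.543n$, against an upper bound
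of $2.585n$.

The proofs split the information between transcripts into terms that each
depend on a single party's input or output. This permits switching the
distribution of the output as well as those of the inputs.
\end{abstract}

\section{Introduction}

Three parties joined by private links can evaluate any deterministic function
with perfect security against one passively corrupted party \cite{BGW,CCD}. How
much they must communicate is poorly understood, even for functions of two bits.

Data, Prabhakaran and Prabhakaran \cite{DPP} developed general lower bounds for
the following setting. Alice (party~1) holds $X$, Bob (party~2) holds $Y$, and
Charlie (party~3) must output $Z$ distributed as $p_{Z|XY}$. Let $M_{ij}$ be the
transcript between parties $i$ and $j$. Their main theorem
\cite[Theorem~4]{DPP} bounds all three entropies $H(M_{ij})$. For example, it
gives
\begin{equation}\label{eq:old}
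H(M_{12})\ \ge\ RI(Y';Z')+RI(X';Z'')+H(X',Y''|Z'').
\end{equation}
Here $RI$ is mutual information minus G\'acs--K\"orner common information,
$X',Y',Y''$ are any independent inputs of full support, and $Z',Z''$ are the
outputs on $(X',Y')$ and $(X',Y'')$. The freedom to choose these inputs is called
\emph{distribution switching}.

Such bounds have two limitations. They rest on an information inequality for
protocols that requires independent inputs, and they leave gaps for the
functions {\sc sum} and {\sc and}, which \cite{DPP} posed as open problems. They
are also sums of entropic quantities of the inputs and the output, so they
cannot exceed a small multiple of the input and output lengths. In this work we
prove a theorem that has neither limitation.

\subsection{Results and Techniques}

All our results assume perfect security, an input distribution of full support,
and finite expected communication. The number of rounds and the use of private
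randomness are unrestricted.

Our main result, Theorem~\ref{thm:main}, applies to every randomized function
(written, without loss of generality, in normal form). It gives a lower bound
for each triple of distributions of $(X,Y,Z)$ whose marginals agree in a
specified way. The inputs may be dependent under all three, and $Z$ need not
follow $p_{Z|XY}$. The general bounds of \cite{DPP} for full-support inputs are
special cases (Proposition~\ref{prop:compare}). The proof has three ingredients.

\begin{itemize}
\item \emph{An information identity.} Condition on values $x,y,z$ of the inputs
and the output. The information between two transcripts, given the third, is
then $\log(1/p(z|x,y))$ plus a function of $x$, a function of $y$ and a function
of $z$ (Lemma~\ref{lem:identity}).

\item \emph{A Kraft inequality.} Three of the functions that appear compare a
party's real view with its view when it faces two independent stand-ins for the
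other parties. They are non-negative, and Charlie's satisfies a Kraft inequality
over his outputs (Lemma~\ref{lem:kraft}).

\item \emph{Switching the output.} The average of a function of one variable
depends on only one marginal. We can therefore bound different terms under
different joint distributions, including ones that concentrate on very unlikely
outputs.
\end{itemize}

Table~\ref{tab:results} lists the main consequences. Its first row is a case of
Theorem~\ref{thm:noisy}, which treats addition in a finite abelian group with
rational, aperiodic noise. That theorem determines the optimum of each link to
within $4$ bits, for any number of copies. The last row is not tight.

\begin{table}[htb]
\centering
\begin{tabular}{lllll}
\toprule
Function & Link & Bound of \cite{DPP} & Our bound & Achievable\\
\midrule
XOR with noise $1/m$, $m\ge3$ & any one & at most $3$ & $1+\log m$ & $1+\log m$\\
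{\sc sum}, $n$ copies & $M_{12}$ & $1.5n$ & $n\log3$ & $n\log3$\\
{\sc and}, one copy & $M_{12}$ & $1.826$ & $\log6$ & $\log6$\\
{\sc and}, $n$ copies & $M_{12}$ & $1.826n$ & $2.543n$ & $n\log6<2.585n$\\
\bottomrule
\end{tabular}
\caption{Lower and upper bounds on the entropy of a link, in bits.}
\label{tab:results}
\end{table}

\subsection{Related Work}

The closest work is \cite{DPP}, together with its journal version \cite{DPP16},
which also treats asymptotic security. We take the model, the cut-set lemma and
the idea of distribution switching from \cite{DPP}. Our
Lemmas~\ref{lem:identity} and~\ref{lem:kraft} take the place of its information
inequality \cite[Lemma~4]{DPP}.

The protocol for {\sc and} with $H(M_{12})=\log6$ is due to Feige, Kilian and
Naor \cite{FKN}. In their non-interactive model, Alice and Bob share a random
string and each send one message to Charlie. Rajan et al.\ \cite{RRTP}, among
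other three-party lower bounds, showed that the shared string of this protocol is
optimal when Alice and Bob have no private randomness. Pillai et al.\
\cite{PPPS} removed that restriction within the non-interactive model. Our bound
is on entropy and holds for all interactive protocols. Anilkumar et al.\
\cite{ARNPP} determined the randomness a dealer needs to share three related
binary secrets. Arguments that apply to a dealer cannot give our bound, since a
dealer achieves $H(M_{12})=\log3$ for {\sc and} \cite{DPP}.

Another line of work concerns deterministic Boolean functions of two $n$-bit
inputs in the non-interactive model. It has produced a lower bound of
$3n-O(\log n)$ \cite{FKN,AHMS} and, recently, an upper bound of $2^{O(\log^2n)}$
\cite{BPP}. We do not improve these bounds.

Several of our tools are borrowed. Splitting the law of a two-way transcript
into one factor per speaker is the causal conditioning used in the theory of
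directed information \cite{Massey,Kramer}. Running an honest party in a rewired
network is an idea familiar from \cite{FLM}. Our protocol for noisy addition uses
an additively shared table, as in \cite{IKMOP}. Its analysis uses systematic
sampling \cite{Madow} and dyadic levels in the style of \cite{KY}.

\section{Preliminaries}

\paragraph{Notation.} Logarithms have base $2$, and $H_2$ is the binary entropy
function. The alphabets $\X,\Y,\Z$ are finite. We write $T\sim T'$ if $T$ and
$T'$ have the same law, and we abbreviate
\[A=M_{31},\qquad B=M_{23},\qquad C=M_{12}.\]
For a distribution $P$ and a non-negative measure $W$ of total mass at most $1$,
let $D(P\|W)=\E_P\log(P/W)$. Jensen's inequality gives
$D(P\|W)\ge-\log W(\operatorname{supp}P)\ge0$. Consequently, if $P_1,\dots,P_k$
have disjoint supports, then
\begin{equation}\label{eq:packing}
\sum_i2^{-D(P_i\|W)}\le1,\qquad\text{and so}\qquad
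\sum_i\pi_iD(P_i\|W)\ge H(\pi)\quad\text{for every distribution }\pi.
\end{equation}

\paragraph{Protocols.} We use the model of \cite{DPP}. The parties have
independent private randomness and exchange messages in rounds over private
links. A transcript is the sequence of messages on a link. Messages are
prefix-free encoded, so the expected number of bits on a link is at least the
entropy of its transcript \cite[Appendix~B]{DPP}. We consider protocols that
terminate with probability $1$ and have finite expected communication. In
particular, $H(A,B,C)<\infty$.

Fix an order for the six (possibly empty) messages of each round, so that the
parties speak one at a time. The law of each message, given the past, depends
only on the sender's input and the earlier messages on the sender's two links.
Grouping these conditional probabilities by sender gives
\begin{equation}\label{eq:factor}
\Pr[a,b,c\mid x,y]=\alpha_x(a,c)\,\beta_y(b,c)\,\gamma(a,b),
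\end{equation}
where the three factors belong to Alice, Bob and Charlie and lie in $[0,1]$.

\paragraph{Secure Computation.} The inputs have a law $p_{XY}$ of full support,
on which the protocol may depend. A protocol is \emph{secure} for $p_{Z|XY}$ if
Charlie's output $Z$ has law $p(\cdot|x,y)$ on each input $(x,y)$ and
\[I(A,C;Y,Z|X)=I(B,C;X,Z|Y)=I(A,B;X,Y|Z)=0.\]
It is \emph{communication-ideal} if it minimizes the entropies of all three
links at once. We regard $n$ copies of a function as one function on
$\X^n\times\Y^n$, with any input law of full support.

\paragraph{Normal Form.} A function $p_{Z|XY}$ is in \emph{normal form} if every
output is possible, no two values of $x$ give the same $p(\cdot|x,\cdot)$, no two
values of $y$ give the same $p(\cdot|\cdot,y)$, and no two values of $z$ give
proportional $p(z|\cdot,\cdot)$. Merging equivalent values reduces the study of
any function to this case \cite[Appendix~A]{DPP}.

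\begin{lem}[{\cite[Lemma~2]{DPP}}]\label{lem:cut}
If $p_{Z|XY}$ is in normal form and $p_{XY}$ has full support, then every secure
protocol satisfies $H(X|A,C)=H(Y|B,C)=H(Z|A,B)=0$.
\end{lem}

\paragraph{Common Information.} Let $\Sup=\{(x,y,z):p(z|x,y)>0\}$. Form a
bipartite graph by joining $x$ to $z$ whenever $(x,y,z)\in\Sup$ for some $y$. For
a random triple $(X,Y,Z)$ in $\Sup$, let $U$ be the connected component that
contains $X$ and $Z$. Define $V$ in the same way from $Y$ and $Z$. Thus $U$ is a
function of $X$ and also of $Z$, and $V$ is a function of $Y$ and also of $Z$.
If the inputs have full support and $Z$ follows $p_{Z|XY}$, the residual
informations of \cite{DPP} are
\[RI(X;Z)=I(X;Z)-H(U),\qquad RI(Y;Z)=I(Y;Z)-H(V),\qquad RI(X;Y)=I(X;Y).\]
Conditions 1 and 2 of \cite{DPP} say, respectively, that the first and the second
graph are connected. We call the function \emph{connected} if both are.

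\section{Lower Bounds on Communication Complexity}\label{sec:bounds}

Throughout this section we fix a secure protocol for a function in normal form.
We first condition on the output, then derive the identities, and finally state
the main theorem.

\subsection{Preliminary Lower Bounds}

For $s=(x,y,z)\in\Sup$, put $\ell(s)=\log(1/p(z|x,y))$. Let $P_s$ be the law of
$(A,B,C)$ given $(X,Y,Z)=s$, and write $\E_s$ and $I_s$ for expectation and
information under $P_s$. Since $(A,B)$ determines $Z$, equation
\eqref{eq:factor} gives
\begin{equation}\label{eq:Ps}
P_s(a,b,c)=2^{\ell(s)}\alpha_x(a,c)\beta_y(b,c)\gamma(a,b)
\qquad\text{on the support of }P_s.
\end{equation}
By privacy, the three pairwise marginals of $P_s$ depend only on $x$, on $y$ and
on $z$ respectively. We denote them by $P^{AC}_x$, $P^{BC}_y$ and $P^{AB}_z$. By
Lemma~\ref{lem:cut}, distinct members of any one of these three families have
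disjoint supports.

The law of $A$ under $P_s$ is a marginal of both $P^{AC}_x$ and $P^{AB}_z$, so it
depends only on the component $U$. Likewise, the law of $B$ depends only on $V$.
The law of $C$ is a marginal of both $P^{AC}_x$ and $P^{BC}_y$ for every pair
$(x,y)$, so it does not depend on $s$.

\begin{lem}\label{lem:fibre}
Let $q$ be any distribution on $\Sup$. Draw $(X,Y,Z)$ from $q$, and then draw
$(A,B,C)$ from $P_{(X,Y,Z)}$. Then
\begin{align*}
I(A;C|B,X,Y,Z)&\ge H(X|Y,Z),\\
I(B;C|A,X,Y,Z)&\ge H(Y|X,Z),\\
I(A;B|C,X,Y,Z)&\ge H(Z|X,Y).
\end{align*}
\end{lem}

\begin{proof}
By the properties of the pairwise marginals, the privacy conditions and the
conclusion of Lemma~\ref{lem:cut} remain true in this experiment. Hence
\begin{align*}
I(A;C|B,X,Y,Z)&=I(A;C,X|B,Y,Z)\\
&\ge I(A;X|B,C,Y,Z)=H(X|B,C,Y,Z)=H(X|Y,Z).
\end{align*}
The three equalities use, in order, privacy against Charlie, the fact that
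$(A,C)$ determines $X$, and privacy against Bob. These properties are symmetric
in the three parties, so the other two inequalities follow as well.
\end{proof}

\subsection{Information Identities for Protocols}

Let $Q$ be a law for the transcript of link $ij$. For a transcript $t$, let
$Q^i(t)$ be the product, over the turns of party $i$, of the $Q$-probability of
the message in $t$ given the earlier messages in $t$. After a prefix of
$Q$-probability zero, use any fixed law for the next message. The chain rule
gives
\begin{equation}\label{eq:split}
Q(t)=Q^i(t)\,Q^j(t).
\end{equation}
The factor $Q^i$ describes a \emph{stand-in} for party $i$: it has no input, sees
only this link, and draws each of its messages from these conditional
probabilities.

Given $s$, let $Q_B$ and $Q_C$ be the laws of $B$ and $C$ under $P_s$. For $Q_A$
we use one of two choices. The \emph{conditional choice} is the law of $A$ under
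$P_s$. The \emph{unconditional choice} is the overall law of $A$ when the inputs
follow $p_{XY}$. With either choice, define
\begin{align*}
e_1(x)&=\E_s\log\frac{\alpha_x}{Q_A^1Q_C^1},&
d_1(x)&=\E_s\log\frac{P^{AC}_x}{\alpha_x\,Q_A^3Q_C^2},\\
e_2(y)&=\E_s\log\frac{\beta_y}{Q_B^2Q_C^2},&
d_2(y)&=\E_s\log\frac{P^{BC}_y}{\beta_y\,Q_B^3Q_C^1},\\
e_3(z)&=\E_s\log\frac{\gamma}{Q_A^3Q_B^3},&
d_3(z)&=\E_s\log\frac{P^{AB}_z}{\gamma\,Q_A^1Q_B^2},
\end{align*}
where each factor is evaluated at the random transcripts.

The quantities in the first row depend only on $x$. Indeed, they involve only
$(A,C)$, whose law is $P^{AC}_x$, and $x$ determines $Q_A$ and $Q_C$. The same
reasoning applies to the other rows. All six quantities are finite: on the
support of $P_s$, every factor lies between $p_{XYZ}(s)P_s(a,b,c)$ and $1$, and
$P_s$ has finite entropy.

\begin{lem}\label{lem:identity}
For every $s=(x,y,z)\in\Sup$ and either choice of $Q_A$,
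\begin{align}
e_1(x)-d_2(y)-d_3(z)+\ell(s)&=I_s(A;C|B),\label{eq:idB}\\
e_3(z)-d_1(x)-d_2(y)+\ell(s)&=I_s(A;B|C),\label{eq:idC}\\
e_1(x)+e_2(y)-d_3(z)+\ell(s)&=I_s(A,B;C)\le H(M_{12}),\label{eq:costC}\\
e_1(x)+e_3(z)-d_2(y)+\ell(s)&\le\E_s\log(1/Q_A(A)).\label{eq:costA}
\end{align}
For the conditional choice, also
\begin{equation}\label{eq:idA}
e_2(y)-d_1(x)-d_3(z)+\ell(s)=I_s(B;C|A).
\end{equation}
\end{lem}

\begin{proof}
Combine the logarithms and apply \eqref{eq:Ps} and \eqref{eq:split}. The five
left-hand sides become, in order, the expectations under $P_s$ of the logarithms
of
\[
\frac{P_s\,Q_B}{P^{BC}_yP^{AB}_z},\qquad
\frac{P_s\,Q_C}{P^{AC}_xP^{BC}_y},\qquad
\frac{P_s}{P^{AB}_zQ_C},\qquad
\frac{P_s}{P^{BC}_yQ_A},\qquad
\frac{P_s\,Q_A}{P^{AC}_xP^{AB}_z}.
\]
The equalities follow because $Q_B$ and $Q_C$ are marginals of $P_s$, as is $Q_A$
for the conditional choice. The inequality in \eqref{eq:costC} holds because the
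law of $C$ does not depend on $s$. Inequality \eqref{eq:costA} holds because
$P_s(a,b,c)\le P^{BC}_y(b,c)$.
\end{proof}

\begin{lem}\label{lem:kraft}
We have $d_1,d_2\ge0$. For every distribution on $\Sup$, we have
$\E\,d_3(Z)\ge H(Z|U,V)$ with the conditional choice, and
$\E\,d_3(Z)\ge H(Z|V)$ with the unconditional choice.
\end{lem}

\begin{proof}
Run Alice on input $x$ against the independent stand-ins $Q_A^3$ and $Q_C^2$. The
transcripts $(a,c)$ arise with probability $\alpha_x(a,c)Q_A^3(a)Q_C^2(c)$. This
experiment need not terminate, but these probabilities sum to at most $1$. So
$d_1(x)$ is a divergence from a measure of mass at most $1$, and is non-negative.
The same holds for $d_2(y)$.

Running Charlie against $Q_A^1$ and $Q_B^2$ shows likewise that
$W=\gamma\,Q_A^1Q_B^2$ has mass at most $1$, and $d_3(z)=D(P^{AB}_z\|W)$. The
measure $W$ depends only on $(U,V)$ for the conditional choice, and only on $V$
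for the unconditional choice. Condition on these variables and apply
\eqref{eq:packing} to the laws $P^{AB}_z$, which have disjoint supports.
\end{proof}

\subsection{Distribution Switching and Improved Lower Bounds}

For a distribution $q$ on $\Sup$, define
\[\Lambda(q)=\E_q\log\frac1{p(Z|X,Y)}.\]
This is zero for deterministic functions. It equals $H(Z|X,Y)$ when $Z$ follows
$p_{Z|XY}$, and it can be much larger otherwise.

Let $q,q',q''$ be distributions on $\Sup$, with random triples $(X,Y,Z)$,
$(X',Y',Z')$ and $(X'',Y'',Z'')$. Call them \emph{matched} if
\[X'\sim X,\qquad Y''\sim Y,\qquad Z''\sim Z.\]
Only these one-dimensional marginals are constrained. We write $U',V'$ for the
components of the second triple. The next two results are proved in
Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $p_{Z|XY}$ be in normal form and let $p_{XY}$ have full support. Let
$q,q',q''$ be matched, and put $\Delta=\Lambda(q)-\Lambda(q')-\Lambda(q'')$. Every
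secure protocol with finite expected communication satisfies
\begin{equation}\label{eq:main12}
H(M_{12})\ \ge\ H(Z'|U',V')+H(X'|Y',Z')+H(Y''|X'',Z'')+\Delta.
\end{equation}
If $U$ has the same law under $q$ as under $p_{XY}$ (which is automatic under
Condition~1), then also
\begin{equation}\label{eq:main31}
H(M_{31})\ \ge\ H(Z'|V')+H(X'|Y',Z')+H(Z''|X'',Y'')+\Delta.
\end{equation}
Exchanging the roles of Alice and Bob gives a second bound on $H(M_{12})$ and a
bound on $H(M_{23})$.
\end{thm}

\begin{prop}\label{prop:compare}
For inputs of full support, Theorem~\ref{thm:main} implies every bound in
Theorems 1--5 of \cite{DPP}.
\end{prop}

For instance, \eqref{eq:old} is the case in which $q=q''$, the inputs are
independent, and the outputs follow $p_{Z|XY}$. Here are two simple consequences
of the additional freedom.

\begin{cor}\label{cor:simple}
Under the assumptions of Theorem~\ref{thm:main} on the function, the inputs and
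the protocol, the following hold.
\begin{enumerate}
\item If the function is deterministic and connected, then every link has
entropy at least $\log|\Z|$.
\item If $p(z|x,y)>0$ and $p(z|\tilde x,y)>0$, then
$H(M_{12})\ge\log\bigl(p(z|\tilde x,y)/p(z|x,y)\bigr)$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first claim, take $q=q'=q''$ with $Z$ uniform. For the second, let $q$ and
$q''$ be the point masses at $(x,y,z)$ and $(\tilde x,y,z)$. Let $q'$ fix the
inputs at $(x,y)$ and draw $Z'$ from $p(\cdot|x,y)$. Then
$H(Z'|U',V')=\Lambda(q')$, so the right-hand side of \eqref{eq:main12} is
$\Lambda(q)-\Lambda(q'')$.
\end{proof}

For Charlie's two links, the first claim already follows from
\cite[Theorem~2]{DPP}.

\section{Lower Bounds on Randomness}\label{sec:rand}

As in \cite{DPP}, the randomness of a protocol is $H(A,B,C,Z|X,Y)$. Since $C$ is
independent of the inputs, this is at least $H(M_{12})$ \cite[Theorem~6]{DPP}.
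Each of our lower bounds on $H(M_{12})$ is therefore also a lower bound on
randomness, for every input distribution of full support.

\section{Application to Specific Functions}\label{sec:apps}

In this section, protocols are secure and have finite expected communication,
and the input law is any law of full support. Proofs are in
Appendix~\ref{app:examples}.

\paragraph{An Unbounded Improvement.} Let $\G$ be a finite abelian group and let
$\nu$ be a distribution on $\G$ with smallest non-zero probability $\nu_{\min}$.
Call $\nu$ \emph{aperiodic} if no non-zero translation leaves it unchanged. In
{\sc noisy-add}, the inputs lie in $\G$ and $Z=X+Y+N$, where the noise $N$ has law
$\nu$ and is independent of the inputs. The privacy conditions prevent Alice or
Bob from simply choosing $N$, since that party's view would then reveal $Z-X-Y$.

\begin{thm}\label{thm:noisy}
Let $\nu$ be aperiodic. In every protocol for $n$ copies of {\sc noisy-add}, each
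of the three links has entropy at least
\[n\log\frac{|\G|}{\nu_{\min}}.\]
Conversely, fix any one link. If the probabilities of $\nu$ are rational, some
protocol exceeds this bound on that link by at most $4$ bits. If they are all
integer multiples of $\nu_{\min}$, some protocol meets it exactly.
\end{thm}

Take $\G=\mathbb{Z}_2$, $n=1$ and $\nu(1)=1/m$ for an integer $m\ge3$. The optimum
for each link is $1+\log m$. In contrast, for binary alphabets every bound in
Theorems 1--5 of \cite{DPP} is at most $3$ (see Appendix~\ref{app:main}). Those
bounds are therefore not tight up to any constant factor.

\paragraph{Integer Addition.} In {\sc sum}$_m$, with $m\ge2$, the inputs lie in
$\{0,\dots,m-1\}$ and Charlie obtains their sum over the integers. The function
{\sc sum} of \cite{DPP} is the case $m=2$.

\begin{thm}\label{thm:sum}
In every protocol for $n$ copies of {\sc sum}$_m$, each link has entropy at least
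$n\log(2m-1)$. One protocol meets all three bounds, and so is
communication-ideal. In particular, the optimal value of $H(M_{12})$ for $n$
copies of {\sc sum} is $n\log3$.
\end{thm}

\paragraph{Optimality of the FKN Protocol for AND.} In the protocol of \cite{FKN}
for $Z=X\wedge Y$, Alice sends Bob a random ordering of three symbols. She sends
Charlie the first symbol if $X=1$ and the second otherwise. Bob sends him the
first if $Y=1$ and the third otherwise. Charlie tests the two for equality. Thus
$H(M_{12})=\log6$ and $H(M_{31})=H(M_{23})=\log3$, and the last two values are
optimal \cite[Theorem~8]{DPP}.

\begin{thm}\label{thm:and}
Every protocol for one copy of {\sc and} has $H(M_{12})\ge\log6$. Every protocol
for $n$ copies has
\[H(M_{12})\ \ge\ 2n\log(1+\sqrt2)\ >\ 2.543\,n.\]
\end{thm}

For one copy, the protocol of \cite{FKN} is therefore communication-ideal among
interactive protocols. By Section~\ref{sec:rand}, it also uses the least possible
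randomness. The bound for $n$ copies is an instance of Theorem~\ref{thm:main}. The
bound for one copy combines the lemmas of Section~\ref{sec:bounds} with one
further inequality, which we have not been able to extend to several copies.

\paragraph{Open Problems.} The amortized cost of the Alice--Bob link for {\sc
and} remains open, between $2\log(1+\sqrt2)$ and $\log6$. For {\sc noisy-add} we
optimize one link at a time, and we do not know whether a communication-ideal
protocol exists in general. Finally, our proofs use perfect security, and we make
no claim about statistical security.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average \eqref{eq:idB} over $q'$, and use Lemma~\ref{lem:fibre} and $d_2\ge0$.
For either choice of $Q_A$, this gives
\begin{equation}\label{eq:e1}
\E\,e_1(X')\ \ge\ \E\,d_3(Z')+H(X'|Y',Z')-\Lambda(q').
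\end{equation}

To prove \eqref{eq:main12}, make the conditional choice. Averaging
\eqref{eq:idA} over $q''$, and using Lemma~\ref{lem:fibre} and $d_1\ge0$, gives
\begin{equation}\label{eq:e2}
\E\,e_2(Y'')-\E\,d_3(Z'')\ \ge\ H(Y''|X'',Z'')-\Lambda(q'').
\end{equation}
Now average \eqref{eq:costC} over $q$. Since the distributions are matched,
\begin{align*}
H(M_{12})&\ge\E\,e_1(X)+\E\,e_2(Y)-\E\,d_3(Z)+\Lambda(q)\\
&=\E\,e_1(X')+\bigl[\E\,e_2(Y'')-\E\,d_3(Z'')\bigr]+\Lambda(q).
\end{align*}
Substitute \eqref{eq:e1} and \eqref{eq:e2}, and use
$\E\,d_3(Z')\ge H(Z'|U',V')$ from Lemma~\ref{lem:kraft}.

To prove \eqref{eq:main31}, make the unconditional choice. Averaging
\eqref{eq:idC} over $q''$ gives, in the same way,
\begin{equation}\label{eq:e3}
\E\,e_3(Z'')-\E\,d_2(Y'')\ \ge\ H(Z''|X'',Y'')-\Lambda(q'').
\end{equation}
The law of $A$ under $P_s$ depends only on $U$, and $U$ has the same law under
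$q$ as under $p_{XY}$. So $A$ has law $Q_A$ when $s$ is drawn from $q$, and the
right-hand side of \eqref{eq:costA} averages to $H(M_{31})$. Hence
\[H(M_{31})\ \ge\ \E\,e_1(X')+\bigl[\E\,e_3(Z'')-\E\,d_2(Y'')\bigr]+\Lambda(q).\]
Substitute \eqref{eq:e1} and \eqref{eq:e3}, and use $\E\,d_3(Z')\ge H(Z'|V')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $q=q''=r_{XY}\,p_{Z|XY}$ and $q'=r_X\,r'_Y\,p_{Z|XY}$, where $r_{XY}$ and
$r'_Y$ have full support. These are matched, and $\Delta=-H(Z'|X',Y')$. Since
$X'$ and $Y'$ are independent,
\[H(X'|Y',Z')+\Delta=H(X)-H(Z'|Y'),\qquad H(Z'|U',V')=H(Z')-H(U)-H(V').\]
Theorem~\ref{thm:main} thus gives
\begin{align}
H(M_{12})&\ge RI(Y';Z')+H(X|U)+H(Y|X,Z)\notag\\
&=RI(Y';Z')+RI(X;Z)+H(X,Y|Z),\label{eq:c1}\\
H(M_{31})&\ge RI(Y';Z')+H(X)+H(Z|X,Y)\notag\\
&=RI(Y';Z')+RI(X;Y)+H(X,Z|Y).\label{eq:c2}
\end{align}
Taking $q'=q=q''$ instead gives
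\begin{equation}\label{eq:c3}
H(M_{31})\ge H(Z|V)+H(X|Y,Z)=RI(Y;Z)+H(X,Z|Y).
\end{equation}
Inequalities \eqref{eq:c2} and \eqref{eq:c3} hold if $r_X=p_X$, and they hold for
every $r_{XY}$ under Condition~1.

With $r_{XY}$ a product law, \eqref{eq:c1}, \eqref{eq:c2} and their mirror images
give Theorems 3--5 of \cite{DPP}. With $r_{XY}$ arbitrary, dropping the
non-negative term $RI(Y';Z')$ and including \eqref{eq:c3} gives their Theorems~1
and~2.
\end{proof}

The first form of each of \eqref{eq:c1}--\eqref{eq:c3} shows that these bounds
are at most $3$ for binary alphabets.

\section{Details Omitted from Section~\ref{sec:apps}}\label{app:examples}

\subsection{Secure Computation of {\sc noisy-add}}

The protocol needs noise that is determined by two independent random variables
and is hidden from each of them.

\begin{lem}\label{lem:noise}
Let $\nu$ be a distribution on $\G$ with rational probabilities. There are
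independent, finitely valued random variables $R$ and $T$, where $T$ is a function
from the range of $R$ to $\G$, with the following properties. The variable
$N=T(R)$ has law $\nu$, is independent of $R$, and is independent of $T$. Moreover,
$H(R)\le\log(1/\nu_{\min})+4$. If all probabilities are integer multiples of
$\nu_{\min}$, one can take $H(R)=\log(1/\nu_{\min})$.
\end{lem}

\begin{proof}
It suffices that $T(R)$ have law $\nu$ for each fixed value of $R$, and also for
each fixed value of $T$. In the special case, $m=1/\nu_{\min}$ is an integer. Let
$R$ be uniform on $m$ cells, and let $T$ take each value $g$ on exactly $m\nu(g)$
cells, in uniformly random order.

In general, regard $\nu$ as a vector indexed by its support. Let $h$ be a common
denominator of its entries, put $m=\lceil2/\nu_{\min}\rceil\le3/\nu_{\min}$, and
choose $L\ge1$ with $2^{-L}\log h\le0.4$. Level $i\le L$ has $m$ cells and
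probability $2^{-i}$. Level $L+1$ has $mh$ cells and probability $2^{-L}$. Let $R$
be a uniform cell of a random level. The level has entropy at most $2$, so
\[H(R)\le2+\log m+0.4<\log(1/\nu_{\min})+4.\]

A non-negative vector $t$ with integer sum can be rounded to a random
non-negative integer vector $k$ with the same sum, with $\E k=t$ and
$\|k-t\|_\infty<1$. Indeed, if $S_0=0,S_1,S_2,\dots$ are the partial sums of $t$,
take $k_j=\lfloor S_j+\xi\rfloor-\lfloor S_{j-1}+\xi\rfloor$ with $\xi$ uniform on
$[0,1)$.

Put $\delta_0=0$. For $i=1,\dots,L$, let $k^{(i)}$ be such a rounding of
$m\nu+2\delta_{i-1}$, using fresh randomness, and put
\[\delta_i=m\nu+2\delta_{i-1}-k^{(i)}.\]
By induction, $\delta_i$ has mean zero, its entries sum to zero, and they are
multiples of $1/h$ in $(-1,1)$. The entries of $m\nu$ are at least $2$, so each
vector being rounded is non-negative with sum $m$. Finally, put
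$k^{(L+1)}=h(m\nu+\delta_L)$. This is a non-negative integer vector with sum $mh$.

Let $T$ take the value $g$ on $k^{(i)}_g$ cells of level $i$, in uniformly random
order. Since $\E\delta_i=0$, the value of $T$ at any fixed cell has law $\nu$. For
any fixed $T$, the law of $T(R)$ is
\[\frac1m\Bigl[\sum_{i=1}^L2^{-i}(m\nu+2\delta_{i-1}-\delta_i)
+2^{-L}(m\nu+\delta_L)\Bigr]=\nu,\]
because the terms in $\delta_i$ telescope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Replacing $(\G,\nu)$ by $(\G^n,\nu^{\otimes n})$ preserves each hypothesis and
replaces $\nu_{\min}$ by $\nu_{\min}^n$. So we may assume $n=1$.

\emph{Lower bound.} We have $p(z|x,y)=\nu(z-x-y)$. Proportional translates of
$\nu$ are equal, so aperiodicity puts the function in normal form. It is
connected, since every value of one input is compatible with every output.

Choose $g$ with $\nu(g)=\nu_{\min}$. In all three distributions, let the inputs be
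independent and uniform. Under $q$, let $Z=X+Y+g$. Under $q'=q''$, let the output
follow $p_{Z|XY}$. All one-dimensional marginals are uniform, so the distributions
are matched. We have $H(Z')=\log|\G|$, $\Lambda(q)=\log(1/\nu_{\min})$, and
\[H(X'|Y',Z')=H(Y''|X'',Z'')=H(Z''|X'',Y'')=\Lambda(q')=\Lambda(q'')=H(\nu).\]
The right-hand sides of \eqref{eq:main12} and \eqref{eq:main31} both equal
$\log(|\G|/\nu_{\min})$. The bound for $M_{23}$ follows by symmetry.

\emph{Upper bound.} Let $ij$ be the chosen link, let $k$ be the third party, and
take $R,T$ from Lemma~\ref{lem:noise}.
\begin{enumerate}
\item Party $k$ samples $T$ and an independent uniform table $T_i$ with entries
in $\G$. It sends $T_i$ to party $i$ and $T_j=T-T_i$ to party $j$. Party $i$
samples $R$ and sends it to party $j$. Put $N_i=T_i(R)$, $N_j=T_j(R)$ and $N_k=0$.
\item Alice sends Bob a uniform $K\in\G$. She sends Charlie $X+N_1+K$, and Bob
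sends him $Y+N_2-K$.
\item Charlie outputs the sum of these two messages and $N_3$.
\end{enumerate}
The output is $X+Y+N$ with $N=T(R)$, so the protocol is correct. Link $ij$ carries
$R$ and one group element, so its entropy is at most $H(R)+\log|\G|$.

For privacy, note that each of $T_i$ and $T_j$, taken alone, is independent of
$(T,R)$. By Lemma~\ref{lem:noise}, each party's view of Step~1 is therefore
independent of $(X,Y,N)$, and hence of $(X,Y,Z)$. The rest of Alice's or Bob's
view is determined by that view, the party's own input and the fresh key $K$. In
Step~2, Alice's message to Charlie is uniform and independent of the inputs and
of Step~1. Bob's message is determined by hers, by $N_3$ and by $Z$. So Charlie's
view is a function of $Z$ and of variables that are jointly independent of
$(X,Y,Z)$.
\end{proof}

\subsection{Secure Computation of {\sc sum}}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
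The function is in normal form and has $(2m-1)^n$ outputs. Two inputs of one party
that differ by $1$ in a single coordinate are compatible with a common output, so
the function is connected. Corollary~\ref{cor:simple} gives the lower bounds.

The standard protocol for group addition meets them. Alice sends Bob a uniform
$K\in\mathbb{Z}_{2m-1}^n$, and they send Charlie $X+K$ and $Y-K$. These messages
are uniform subject to their sum modulo $2m-1$, which determines the integer sum.
\end{proof}

\subsection{Secure Computation of {\sc and}}

\begin{proof}[Proof of Theorem~\ref{thm:and}]
For every $n$, the function is in normal form. It is connected, since every value
of one input is compatible with the output $0^n$. Also, $\ell=0$.

\emph{The bound for $n$ copies.} Let $w=2-\sqrt2$. Let the coordinates be
independent under each of $q,q',q''$, with the following laws.
\[
\begin{array}{c|cccc}
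(x,y,z)&(0,0,0)&(0,1,0)&(1,0,0)&(1,1,1)\\\hline
q&0&1-w&w&0\\
q'&1-w&0&w/2&w/2\\
q''&w&1-w&0&0
\end{array}
\]
These distributions are matched. Since $Z'=Y'$,
\[H(Z')+H(X'|Y',Z')=H(X',Y')=n(H_2(w)+w).\]
Also $H(Y''|X'',Z'')=nH_2(w)$. As $w=\sqrt2/(1+\sqrt2)$ and $1-w=1/(1+\sqrt2)$, we
have $H_2(w)=\log(1+\sqrt2)-w/2$. So \eqref{eq:main12} gives
$H(M_{12})\ge2n\log(1+\sqrt2)$.

\emph{The bound for one copy.} Since the function is connected, the laws
$Q_A,Q_B,Q_C$ do not depend on $s$, and the two choices of $Q_A$ agree. For
$t\in\{0,1\}$, put
\[\bar e_t=\tfrac12\bigl(e_1(t)+e_2(t)\bigr),\qquad
\bar d_t=\tfrac12\bigl(d_1(t)+d_2(t)\bigr)\ge0.\]
Averaging \eqref{eq:costC} over the inputs $(0,1)$ and $(1,0)$ gives
\begin{equation}\label{eq:and0}
H(M_{12})\ge\bar e_0+\bar e_1-d_3(0).
\end{equation}
We claim that
\begin{align}
\tfrac12(\bar e_0+\bar e_1)-\bar d_0-d_3(0)&\ge1,\label{eq:and1}\\
\bar e_1-\bar d_1-d_3(1)&\ge0,\label{eq:and2}\\
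2d_3(0)+d_3(1)&\ge3\log3-2,\label{eq:and3}\\
2(\bar e_0+\bar d_0)+(\bar e_1+\bar d_1)&\ge3\log3.\label{eq:and4}
\end{align}
For \eqref{eq:and1}, apply Lemma~\ref{lem:fibre} to \eqref{eq:idB} with $Y=0$ and
$X$ uniform, apply it to \eqref{eq:idA} with $X=0$ and $Y$ uniform, and average
the results. Inequality \eqref{eq:and2} follows by averaging \eqref{eq:idB} and
\eqref{eq:idA} at $s=(1,1,1)$. Inequality \eqref{eq:and3} is
Lemma~\ref{lem:kraft} with $\Pr[Z=1]=1/3$.

To prove \eqref{eq:and4}, first note that the definitions and \eqref{eq:split}
give
\[e_1(x)+d_1(x)=D(P^{AC}_x\|Q_A\times Q_C),\qquad
e_2(y)+d_2(y)=D(P^{BC}_y\|Q_B\times Q_C).\]
Draw $(B,C)$ from $P^{BC}_0$, and then draw $A$ from $P^{AB}_1(\cdot|B)$. Let
$P^*$ be the resulting law of $(A,C)$. The channel $P^{AB}_1(a|b)$ maps $Q_B$ to
$Q_A$, so data processing gives
\[D(P^*\|Q_A\times Q_C)\le e_2(0)+d_2(0).\]

The support of $P^*$ is disjoint from that of $P^{AC}_x$ for both values of $x$.
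Indeed, suppose $(a,c)$ lies in both supports. Then some $b$ has
$P^{BC}_0(b,c)>0$ and $P^{AB}_1(a,b)>0$. It follows that $\alpha_x(a,c)$,
$\beta_0(b,c)$ and $\gamma(a,b)$ are all positive. By \eqref{eq:factor}, the
transcripts $(a,b,c)$ can occur on input $(x,0)$, where the output is $0$. So
$(a,b)$ lies in the supports of both $P^{AB}_0$ and $P^{AB}_1$, a contradiction.

Now apply \eqref{eq:packing} to $P^{AC}_0$, $P^{AC}_1$ and $P^*$, with
$W=Q_A\times Q_C$ and $\pi$ uniform. This gives
\[\bigl(e_1(0)+d_1(0)\bigr)+\bigl(e_1(1)+d_1(1)\bigr)+\bigl(e_2(0)+d_2(0)\bigr)
\ge3\log3.\]
Averaging this with its mirror image proves \eqref{eq:and4}.

Finally, add eight times \eqref{eq:and1} to \eqref{eq:and2}, \eqref{eq:and3} and
\eqref{eq:and4}. The terms $\bar d_1$ and $d_3(1)$ cancel, leaving
\[6\bigl(\bar e_0+\bar e_1-d_3(0)-\bar d_0\bigr)\ \ge\ 6+6\log3.\]
Together with \eqref{eq:and0} and $\bar d_0\ge0$, this gives
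$H(M_{12})\ge1+\log3=\log6$.
\end{proof}

\end{document}
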